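# Optimistic Q-Learning: Tight Horizon Dependence over All Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the regret of optimistic Q-learning can be made by tuning. In tabular episodic Markov decision processes with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$. The best guarantee for Q-learning without variance reduction is larger by a factor $\sqrt H$. We prove that this gap belongs to the algorithm. For sufficiently large $S$ and $K$, every sequence of step sizes, combined with every nonincreasing count-based bonus, has worst-case regret $\Omega(H^2\sqrt{SAK})$. The bound also covers stage-based averaging and rules that select their averaging window from the data. We match it up to one logarithm using a bonus inversely proportional to the visit count, with no variance estimation and no burn-in cost. Finally, we extend the lower bound to Bernstein-type bonuses with monotone updates.

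## 1 Introduction

Q-learning (Watkins, 1989) is the basic model-free method of reinforcement learning (RL). It stores one number for each state-action pair and, after each visit, moves that number toward a bootstrapped target. In its optimistic form the designer has two choices: a step size, which sets how quickly old targets are forgotten, and a bonus, which drives exploration.

Jin et al. (2018) showed that the step size $(H+1)/(H+t)$ gives regret $\tilde O(\sqrt{H^5SAK})$ with a Hoeffding-type bonus. With a Bernstein-type bonus it gives $\tilde O(\sqrt{H^4SAK})$ for large $K$. The information-theoretic lower bound is $\Omega(\sqrt{H^3SAK})$. Model-free algorithms attaining this bound are known, but they alter the update through reference functions or momentum corrections (Zhang et al., 2020; Li et al., 2021; Ménard et al., 2021).

The usual explanation is that the step size $(H+1)/(H+t)$ effectively discards all but a $1/H$ fraction of the samples (Ménard et al., 2021). This concerns one tuning and does not exclude a better one. Li et al. (2024) proved that Q-learning is suboptimal under a generative model, for particular families of step sizes. That setting has neither exploration nor bonuses. Appendix A discusses further literature. This leaves the following question:

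> *Can any choice of step sizes and bonuses make Q-learning minimax optimal in regret?*

We answer it negatively for count-based bonuses and for a broad class of Bernstein-type bonuses. Our contributions are as follows.

- **Lower Bounds.** Every count-based rule (Definition 2.1) has worst-case regret $\Omega(H^2\sqrt{SAK})$. The rule may differ across steps and may be tuned to $S,A,H,K$. Its bonuses need not be valid confidence widths. A second theorem treats Bernstein-type bonuses. To our knowledge, these are the first regret lower bounds separating Q-learning with arbitrary step sizes from the minimax rate.

- **Algorithmic Design.** A bonus proportional to $1/t$ attains the lower bound up to one logarithm, for every $K$. This improves the guarantee for count-based bonuses by $\sqrt H$ and reaches the Bernstein rate without its additive term.

- **Technical Novelty.** We first show that any rule with small regret must pay a bonus proportional to the Euclidean norm of its averaging weights. We then trace the targets backward in time and show that these norms cannot be small at all steps. The second argument holds along each run, so it allows weights chosen after the data are seen.

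**Table 1: Comparison of regret bounds.**

| Method | Reference | Regret |
|---|---|---|
| Any algorithm | Jin et al. (2018); Domingues et al. (2021) | $\Omega(\sqrt{H^3SAK})$ |
| Variance-reduced Q-learning | Zhang et al. (2020) | $\tilde O(\sqrt{H^3SAK})$ for large $K$ |
| Q-learning, Hoeffding bonus | Jin et al. (2018) | $\tilde O(\sqrt{H^5SAK})$ |
| Q-learning, Bernstein bonus | Jin et al. (2018) | $\tilde O(\sqrt{H^4SAK}+\sqrt{H^9S^3A^3})$ |
| Q-learning, $1/t$ bonus | **Theorem 4.2** | $\tilde O(\sqrt{H^4SAK})$ |
| Every count-based rule | **Theorem 4.1** | $\Omega(\sqrt{H^4SAK})$ |
| Monotone Bernstein-type rules | **Theorem 5.1** | $\Omega(\sqrt{H^4SAK})$ |

## 2 Background and Problem Formulation

**Notations.** We write $H_h=H-h+1$ and $\iota=\log(3H^3SAK^2)$. The symbol $\mathbf 1$ denotes an all-ones vector of the appropriate length.

### 2.1 Preliminaries

**Tabular Episodic MDP.** There are $S$ states, actions $1,\dots,A$, and steps $1,\dots,H$. Taking action $a$ in state $x$ at step $h$ gives a deterministic reward $r_h(x,a)\in[0,1]$ and a next state drawn from $\mathbb P_h(\cdot\mid x,a)$. As in Jin et al. (2018), initial states are arbitrary. An *instance* is an MDP together with a fixed sequence $x_1^1,\dots,x_1^K$ of initial states.

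**Regret.** Let $V^\star,Q^\star$ be the optimal value functions, and let $\pi^k$ be the policy of episode $k$. The expected regret is

$$
\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(x_1^k)
=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\big(V_h^\star(x_h^k)-Q_h^\star(x_h^k,a_h^k)\big).
$$

We call $V_h^\star(x)-Q_h^\star(x,a)\ge0$ the *gap* of action $a$.

### 2.2 The Q-Learning Framework

The learner keeps estimates $Q_h(x,a)$ and acts greedily, breaking ties toward the smallest action. It sets

$$V_h(x)=\min\{C_h,\max_aQ_h(x,a)\},\qquad V_{H+1}=0,$$

where $C_h\in[H_h,H]$ is a ceiling. A visit to $(x,a,h)$ with next state $x'$ produces the *target* $r_h(x,a)+V_{h+1}(x')$, computed from the current estimate.

**Definition 2.1 (Count-based rule).** For each $h$ and $t\ge0$, the rule specifies a finite nonempty set $\mathcal W_{h,t}$ of pairs $(w,\beta)$ with $w\in\mathbb R_{\ge0}^t$, $\|w\|_1\le1$ and $\beta\ge0$. When $(x,a,h)$ has received targets $y=(y_1,\dots,y_t)$,

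$$
Q_h(x,a)=F_{h,t}(y):=\min_{(w,\beta)\in\mathcal W_{h,t}}f_{w,\beta}(y),
\qquad
f_{w,\beta}(y)=(1-\|w\|_1)C_h+\langle w,y\rangle+\beta .
$$

Writing $\bar F_{h,t}=\min\{C_h,F_{h,t}\}$, we require that falling targets never raise the clipped estimate:

$$
y_1\ge\dots\ge y_{t+1}\ \Longrightarrow\ \bar F_{h,t+1}(y_1,\dots,y_{t+1})\le\bar F_{h,t}(y_1,\dots,y_t).\tag{M}
$$

The rule may depend on $S,A,H,K$.

The definition includes the following families.

1. **Arbitrary step sizes.** Start from $Q=C_h$ and, at visit $t$, update
$$Q\leftarrow(1-\alpha_{h,t})Q+\alpha_{h,t}(y_t+b_{h,t}),\tag{1}$$
where $\alpha_{h,t}\in[0,1]$ is arbitrary and $b_{h,t}\ge0$ is nonincreasing in $t$. For (M), note that $Q$ is a convex combination of $C_h$ and the numbers $y_i+b_{h,i}$. If these numbers are nonincreasing and $Q<C_h$, the next one is at most $Q$.

2. **Stages and sliding windows.** Average $y_i+b_{h,i}$ with equal weights over a window whose endpoints are nondecreasing functions of $t$.

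3. **The tightest of many estimates.** Take arbitrary sets of weights and nonnegative bonuses, and keep the smallest estimate computed so far. Then (M) is automatic. The bonuses need not be monotone, and the weights in use depend on the data.

## 3 Algorithm Design

We describe a count-based rule that is optimal in its class up to one logarithm.

### 3.1 The Q-Harmonic Algorithm

**Algorithm 1 (Q-Harmonic).**

1. Set $B=2H\sqrt{K/(SA)}$. Initialize $Q_h=V_h=H$ for $h\le H$, and $V_{H+1}=0$.
2. At step $h$ in state $x$, take the greedy action $a$ and observe $x'$. Let $t$ be the number of visits to $(x,a,h)$, including this one.
3. With $\alpha_t=(H+1)/(H+t)$, update
$$Q_h(x,a)\leftarrow(1-\alpha_t)Q_h(x,a)+\alpha_t\big(r_h(x,a)+V_{h+1}(x')+B/t\big).$$
4. Set $V_h(x)\leftarrow\min\{H,\max_{a'}Q_h(x,a')\}$.

The step size is that of Jin et al. (2018). The form of the bonus comes from the model-based algorithm of Lee and Oh (2025).

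### 3.2 Intuition behind the Algorithm Design

This subsection is informal.

**Paying for Noise.** A bonus of order $1/t$ eventually falls below the sampling error, so the estimates are only approximately optimistic. To keep the total underestimate below $\varepsilon$, an average of $\ell$ targets needs a bonus of about $H^2/(\varepsilon\ell)$.

**Paying for Delay.** An average of $\ell$ targets also lags about $\ell$ visits behind the next step. These lags add along an episode. After $t$ visits, information can cross all $H$ steps only if the typical window has length at most $t/H$.

The bonuses along an episode therefore total about $H^4/(\varepsilon t)$. The resulting regret is about $K\varepsilon+H^4SA/\varepsilon$, whose minimum has order $H^2\sqrt{SAK}$.

## 4 Performance Guarantees

Our main result shows that no count-based rule avoids this trade-off.

**Theorem 4.1 (Regret Lower Bound for Count-Based Rules).** *Let $H\ge32$, $S\ge3H$, $A\ge2$ and $K\ge H^6SA$. For every count-based rule there is an instance on which*

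$$\mathrm{Regret}(K)\ge10^{-6}H^2\sqrt{SAK}.$$

The theorem holds for every $K$ above a polynomial threshold. Hence, for every $c>0$, no count-based rule has regret $\tilde O(H^{2-c}\sqrt{SAK})+\mathrm{poly}(H,S,A)$.

*Proof Sketch of Theorem 4.1.* Suppose that the regret is small on every instance. **Step 1** shows that the estimates separate high-reward paths from low-reward paths by $\Omega(H)$. A random choice between two such paths then produces targets with noise of order $H$.

**Step 2** offers this random choice as the optimal action. Unless the bonus is about $H\|w\|_2$, an unlucky average causes the action to be abandoned.

**Step 3** considers a deterministic path traversed $n$ times. The lags along it sum to at most $n$, which forces the weight norms to sum to $\Omega(H^{3/2}\sqrt{A/n})$. The corresponding bonuses make a suboptimal path look optimal. Using $\Omega(S)$ paths with $n\asymp K/(SH)$ gives the contradiction. Appendix C contains the proof. ∎

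The next result matches this bound.

**Theorem 4.2 (Regret Upper Bound for Q-Harmonic).** *For all $S,A,H,K$ and every instance, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le62\,\iota H^2\sqrt{SAK}.$$

Thus, in the range of Theorem 4.1, the best worst-case regret of a count-based rule is $\tilde\Theta(H^2\sqrt{SAK})$.

*Proof Sketch of Theorem 4.2.* We compare the estimates with a risk-averse value function $U$ that is close to $V^\star$. Exponential moment bounds show that the bonus $B/t$ keeps every estimate above $U$. We then apply the error recursion of Jin et al. (2018) to $V-U$. Appendix D contains the proof. ∎

## 5 Extension to Bernstein-type Bonuses

A variance-aware bonus can be small on deterministic paths, so it requires a different hard instance. We consider rules that start from $Q=C_h=H$ and, at visit $t$, update

$$Q_h(x,a)\leftarrow\min\{Q_h(x,a),\ \langle w_{h,t},y\rangle+\beta\}.\tag{2}$$

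Each $w_{h,t}\in\mathbb R^t$ is an arbitrary fixed probability vector. The bonus $\beta$ may depend on the entire history, subject to

$$
\min\Big\{H,\ 12\big(\sqrt{\iota W}\,\|w_{h,t}\|_2+\iota H\|w_{h,t}\|_\infty\big)\Big\}\ \le\ \beta\ \le\ \frac{L}{\sqrt t}.\tag{3}
$$

Here $W$ is the empirical variance of $y_1,\dots,y_t$, and $L$ is a parameter. In words, the bonus lies between a Bernstein width and a Hoeffding-type cap. With sufficiently large constants, the weights and Bernstein bonus of Jin et al. (2018) satisfy (3) with $L=O(\sqrt{H^3\iota})$. Update (2) adds a running minimum to their algorithm.

**Theorem 5.1 (Regret Lower Bound for Bernstein-type Rules).** *Let $H\ge32$, $S\ge8H+10^6L^2/H$, $A\ge2$ and $K\ge H^4SA\iota$. There is an instance on which every rule satisfying (2) and (3) has*

$$\mathrm{Regret}(K)\ge H^2\sqrt{SAK}/3000.$$

The proof, given in Appendix E, applies the same delay argument to paths with variance of order $H$ per step.

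## 6 Conclusion

The best regret attainable by Q-learning with count-based bonuses is $\tilde\Theta(H^2\sqrt{SAK})$, a factor $\sqrt H$ above the minimax rate. Monotone Bernstein-type rules obey the same lower bound. Our lower bounds use $S=\Omega(H)$ states and a prescribed sequence of initial states. They do not cover negative weights or variance-aware rules outside (2) and (3).

## A Related Works

**Regret in episodic MDPs.** Azar et al. (2017) attained the minimax rate with a model-based method. Zhang et al. (2020), Li et al. (2021) and Ménard et al. (2021) did so with modified Q-learning updates. Those updates evaluate more than one value function at each observed next state, which places them outside our classes. Khodadadian and Moharrami (2025) bound the regret tails of optimistic Q-learning.

**Algorithm-specific lower bounds.** Even-Dar and Mansour (2003) showed that the step size $1/t$ can converge exponentially slowly in the effective horizon. Li et al. (2024) established the $(1-\gamma)^{-4}$ sample complexity of synchronous discounted Q-learning. Their lower bound comes from the bias of maximizing noisy estimates, whereas ours comes from the accumulation of bonuses. Simchowitz and Jamieson (2019) proved a gap-dependent limitation of optimistic algorithms.

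**Approximate optimism.** Lee and Oh (2025) showed that a bonus inversely proportional to the count can replace variance estimation in model-based RL. Theorem 4.2 carries their idea to Q-learning, using the exponential-utility value function of Howard and Matheson (1972). The abandonment of an action after unlucky samples, used in Lemma C.2, is the hot stove effect of Denrell and March (2001).

## B Auxiliary Lemmas

Throughout the lower-bound proofs, let

$$m=\lfloor H/2\rfloor,\qquad \mathcal H=\{2,\dots,m+1\},\qquad \tau=\Big\lfloor\frac K{5HA}\Big\rfloor,\qquad N=A\tau .$$

Under the hypotheses of either lower bound,

$$\frac K{6H}\le N\le\frac K{5H},\qquad m\ge\frac{31H}{64},\qquad H_{h+1}\ge\frac{15H}{32}\quad(h\in\mathcal H).$$

We may construct instances with at most $S$ states per step and at most $K$ episodes. Adding unreachable states and further episodes cannot decrease regret.

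An *$r$-line* is a sequence of states, one for each step from some step until $H$. At each of them, every action gives reward $r$ and leads to the next state of the line. Its true value at step $h$ is $rH_h$. A *feeder* is a zero-reward deterministic path from its own initial state to a prescribed state, with all actions identical.

To *train* a line starting at step 2, attach a feeder to each of its states. For $h=H,H-1,\dots,2$, in this order, send $N+1$ episodes through the feeder of its step-$h$ state. Training takes place before any other use of the line. It requires at most $H$ states per step and $2HN$ episodes.

For a count-based rule, define

$$\phi_{H+1}^r=0,\qquad \phi_h^r=\bar F_{h,\tau}\big((r+\phi_{h+1}^r)\mathbf 1\big).$$

Each $\bar F_{h,t}$ is concave and coordinatewise nondecreasing. By backward induction, $r\mapsto\phi_h^r$ is concave.

The first lemma compares the estimates on a line with these numbers.

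**Lemma B.1.** *For a count-based rule, the estimate $V_h$ at the step-$h$ state of an $r$-line has the following properties.*

*(a) It is nonincreasing over time.*

*(b) While every state of the line has had at most $N$ visits, $V_h\ge\phi_h^r$.*

*(c) After training, $V_h\le\phi_h^r$ at all times.*

*Proof.* Each part uses backward induction on $h$.

(a) Every action receives nonincreasing targets. By (M), its clipped estimate is nonincreasing, and $V_h$ is the maximum of these estimates.

(b) Some action has count $t\le\tau$, and its targets are at least $r+\phi_{h+1}^r$. By (M) applied to a constant sequence, its clipped estimate is at least $\phi_h^r$.

(c) The state is first visited after its successor has been trained, so all its targets are at most $r+\phi_{h+1}^r$. During its $A\tau+1$ training visits, some action is selected while its count equals $\tau$. That action is greedy, so $V_h\le\phi_h^r$ at that moment. Part (a) completes the proof. ∎

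The next lemma turns a comparison of targets into a comparison of visit counts.

**Lemma B.2.** *Consider a count-based rule. Suppose that at some state all targets of action $1$ are at least $z$, and all targets of action $A$ are at most $z$. Then action $A$ is taken in at most half of the visits.*

*Proof.* When both actions have count $t$, we have $Q_h(x,1)\ge F_{h,t}(z\mathbf 1)\ge Q_h(x,A)$, so action $A$ is not selected. Its count therefore never exceeds that of action $1$. ∎

Finally, we formalize the delay argument. Fix a run of any rule, and states $x_2,\dots,x_H$ that can be entered only through $x_2$. Number the episodes that enter $x_2$ by $1,2,\dots$. Fix $n\ge1$ and put $\ell=2n/m$.

For $k\le n$, call an action *light at $(h,k)$* if it was taken at $x_h$

- in at most $2n/A$ of the episodes $1,\dots,k$, and
- in at most $2\ell/A$ of the episodes $j$ with $k+1-\ell\le j\le k$.

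Fewer than $A/2$ actions violate each condition, so a light action exists.

A *backward walk* starts at a position $(2,k)$ with $k\le n$. At $(h,k)$ with $h\in\mathcal H$, it selects a light action, taken in episodes $j_1<\dots<j_t\le k$, and weights $w\in\mathbb R_{\ge0}^t$. It moves to $(h+1,j_i-1)$ with probability at most $w_i$, and otherwise stops. It *survives* if it reaches step $m+2$. Let $\Gamma$ be the expected sum of $\|w\|_2$ over the positions visited with $h\in\mathcal H$. This expectation is over the walk only.

**Lemma B.3.** *If a backward walk survives with probability at least $1/5$, then*

$$\Gamma\ge\frac{H^{3/2}}{60}\sqrt{\frac An}.$$

*Proof.* Call a move *short* if it decreases $k$ by at most $\ell$. A surviving walk makes $m$ moves with total decrease at most $n$, so at least $m/2$ of them are short. The expected number of short moves is therefore at least $m/10$.

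At any position, at most $2\ell/A$ indices $i$ give a short move. By Cauchy–Schwarz, a short move has conditional probability at most $\sqrt{2\ell/A}\,\|w\|_2$. Hence $m/10\le2\sqrt{n/(mA)}\,\Gamma$. The claim follows from $m\ge31H/64$. ∎

## C Proof of Theorem 4.1

Fix a count-based rule, and let $R$ be the supremum of its regret over all instances. Put

$$\Lambda=H^3\sqrt{SA/K}\le1,\qquad \phi_h=\phi_h^{1/2},\qquad \bar y_h=\tfrac12+\phi_{h+1}.$$

We derive a contradiction from

$$R\le10^{-5}N\Lambda.\tag{4}$$

This proves the theorem, because $N\Lambda\ge H^2\sqrt{SAK}/6$.

### C.1 The Estimates Separate Rewards

**Lemma C.1.** *For $2\le h\le H$, both $\phi_h^1-\phi_h$ and $\phi_h-\phi_h^0$ are at least $0.45H_h$.*

*Proof.* Let $r\ge0$ and $r'=r+1/(2H_h)\le1$. Suppose that $\phi_h^{r'}\le\phi_h^r+0.45$.

Train an $r'$-line. Then send $N$ episodes through a feeder to a new state at step $h-1$. Actions $1,\dots,A-1$ give reward $0.45$ and enter an unused $r$-line. Action $A$ gives reward $0$ and enters the trained line. The first $A-1$ actions have gap $0.05$.

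By Lemma B.1, their targets are at least $0.45+\phi_h^r$, while those of action $A$ are at most $\phi_h^{r'}$. Lemma B.2 gives regret at least $N/40$, contradicting (4).

Thus each increment of $1/(2H_h)$ in $r$ increases $\phi_h^r$ by more than $0.45$. Summing $H_h$ increments proves each claim. ∎

### C.2 The Bonuses Must Cover the Noise

Let $\overline{\mathcal W}_{h,t}=\mathcal W_{h,t}\cup\{(0,0)\}$, so that $\bar F_{h,t}$ is the minimum of $f_{w,\beta}$ over $\overline{\mathcal W}_{h,t}$. Define the *surplus*

$$u_h(w,\beta)=f_{w,\beta}(\bar y_h\mathbf 1)-\phi_h .$$

**Lemma C.2.** *There are numbers $\delta_h\ge0$ with $\sum_{h\in\mathcal H}\delta_h\le43\cdot10^{-5}\Lambda$ such that*

$$u_h(w,\beta)\ge\frac H{10}\|w\|_2-\delta_h$$

*for all $h\in\mathcal H$, $t\le\tau/2$ and $(w,\beta)\in\overline{\mathcal W}_{h,t}$.*

*Proof.* Let $g_h$ be the positive part of the maximum of $H\|w\|_2/10-u_h(w,\beta)$ over $t\le\tau/2$ and $(w,\beta)\in\mathcal W_{h,t}$. Put $\delta_h=\min\{g_h,1/2\}$.

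Train a $0$-line and a $1$-line. For each $h\in\mathcal H$, send $(A-1)\tau$ episodes through a feeder to a new state $d_h$ at step $h$, with the following actions.

- Actions $1,\dots,A-1$ give reward $1/2$ and enter an unused $1/2$-line reserved for $d_h$.
- Action $A$ gives reward $1/2+\delta_h$ and enters the $0$-line or the $1$-line, each with probability $1/2$.

This instance uses at most $2H+m\le S$ states per step and $4HN+mN\le K$ episodes. The first $A-1$ actions at $d_h$ have gap $\delta_h$.

At every visit to $d_h$, one of those actions has count at most $\tau$. Its targets are at least $\bar y_h$ by Lemma B.1(b), so (M) gives

$$\max_{a<A}Q_h(d_h,a)\ge\phi_h.\tag{5}$$

Draw the outcomes of action $A$ in advance as independent uniform signs $\xi_1,\xi_2,\dots$, where $+1$ means the $1$-line. Put $\sigma_h=(\phi_{h+1}^1-\phi_{h+1}^0)/2$. Lemma C.1 gives $\sigma_h\ge0.45H_{h+1}\ge H/5$. By Lemma B.1(c) and concavity in $r$, the $i$-th target of action $A$ is at most

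$$\tfrac12+\delta_h+\tfrac12(\phi_{h+1}^0+\phi_{h+1}^1)+\sigma_h\xi_i\ \le\ \bar y_h+\delta_h+\sigma_h\xi_i.$$

Suppose $g_h>0$, and let $t$ and $(w,\beta)$ attain it. Since $\mathbb E\langle w,\xi\rangle^4\le3\|w\|_2^4$, the Paley–Zygmund inequality and symmetry give

$$\Pr\big(\langle w,\xi\rangle\le-\|w\|_2/2\big)\ge3/32.$$

On this event, if action $A$ reaches count $t$, then

$$Q_h(d_h,A)\le\phi_h+u_h(w,\beta)+\delta_h-\frac H{10}\|w\|_2=\phi_h+\delta_h-g_h\le\phi_h .$$

By (5), it is never selected again. The other actions are then taken at least $(A-1)\tau-\tau/2\ge N/4$ times.

Summing over $h$ gives $R\ge\frac{3N}{128}\sum_h\delta_h$. By (4), $\sum_h\delta_h\le43\cdot10^{-5}\Lambda<1/2$. Hence $\delta_h=g_h$ for every $h$, which proves the inequality on $\mathcal W_{h,t}$. For the remaining pair, $u_h(0,0)=C_h-\phi_h\ge0$. ∎

### C.3 The Bonuses Accumulate

Let $n=\lfloor N/S\rfloor\ge N/(2S)$. Consider an unused $1/2$-line entered only at step 2. Write $V_h(k)$ for its step-$h$ estimate after $k$ traversals.

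**Lemma C.3.** *For every $k\le n$, we have $V_2(k)\ge\phi_2+\Lambda/400$.*

*Proof.* We may assume $V_2(k)\le\phi_2+1/2$, since otherwise the claim holds.

Define a backward walk from $(2,k)$ as follows. At a position $(h,k')$, choose a light action. Its count is $t\le2n/A\le\tau/2$, and its targets are $y_i=\frac12+V_{h+1}(j_i-1)$. Choose $(w,\beta)\in\overline{\mathcal W}_{h,t}$ attaining $\bar F_{h,t}(y)$, and use exactly the probabilities $w_i$. Since $V_h(k')$ is a maximum over actions,

$$V_h(k')\ge(1-\|w\|_1)C_h+\beta+\sum_iw_i\big(\tfrac12+V_{h+1}(j_i-1)\big).\tag{6}$$

**Step 1: the walk often survives.** All estimates and bonuses are nonnegative. When we unroll (6), a walk that stops at step $h\in\mathcal H$ contributes at least

$$\frac{h-2}2+C_h\ge H-\frac h2\ge\frac{3H}4-\frac12 .$$

Lemma C.1 and $\phi_2^1\le H$ give $\phi_2\le0.55H+0.45$. Therefore

$$\Pr(\text{the walk stops})\le\frac{0.55H+0.95}{0.75H-0.5}\le\frac45,$$

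and Lemma B.3 applies.

**Step 2: the surpluses add up.** Subtracting $\phi_h$ from (6) gives

$$V_h(k')-\phi_h\ge u_h(w,\beta)+\sum_iw_i\big(V_{h+1}(j_i-1)-\phi_{h+1}\big).$$

Unroll this inequality through $\mathcal H$. The remainder at step $m+2$ is nonnegative by Lemma B.1(b). Lemmas C.2 and B.3, together with $n\le K/(5HS)$, yield

$$V_2(k)-\phi_2\ge\frac H{10}\Gamma-\sum_{h\in\mathcal H}\delta_h\ge\frac{\sqrt5}{600}\Lambda-43\cdot10^{-5}\Lambda\ge\frac\Lambda{400}.\qquad∎$$

### C.4 Completing the Proof

Put $\Delta=\Lambda/400$ and train a $1/2$-line. Add $S-H\ge2S/3$ initial states. At each of them, actions $1,\dots,A-1$ give reward $0$ and enter a private, unused $1/2$-line. Action $A$ gives reward $\Delta$ and enters the trained line. Start $n$ episodes from each of these states. The total number of episodes is at most $2HN+N\le K$.

The first $A-1$ actions have gap $\Delta$, and their targets are at least $\phi_2+\Delta$ by Lemma C.3. The targets of action $A$ are at most $\phi_2+\Delta$ by Lemma B.1(c). Lemma B.2 now gives

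$$R\ge\frac{2S}3\cdot\frac n2\cdot\Delta\ge\frac{N\Lambda}{2400},$$

which contradicts (4). ∎

## D Proof of Theorem 4.2

Let $\lambda=\iota\sqrt{SA/K}$, so that $B=2H\iota/\lambda$. If $\lambda H>1/(8e)$, the trivial bound $HK\le8e\,\iota H^2\sqrt{SAK}$ suffices. Assume from now on that $\lambda H\le1/(8e)$.

Put $\theta_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. For $t\ge1$ these weights sum to one. Lemma 4.1 of Jin et al. (2018) gives

$$\max_{i\le t}\theta_t^i\le\frac{2H}t,\qquad\sum_{t=i}^\infty\theta_t^i=1+\frac1H.\tag{7}$$

We also have

$$\frac1t\le\sum_{i=1}^t\frac{\theta_t^i}i\le\frac2t.\tag{8}$$

The lower bound is immediate. The upper bound holds for $t=1$ and follows by induction from $\frac{(H+1)/t+2}{H+t}\le\frac2t$.

**Step 1: a risk-averse value function.** Set $U_{H+1}=0$ and define

$$\rho_h^\pm(x,a)=\pm\frac1\lambda\log\mathbb E_{x'\sim\mathbb P_h(\cdot\mid x,a)}e^{\pm\lambda U_{h+1}(x')},\qquad U_h(x)=\max_a(r_h+\rho_h^-)(x,a).$$

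Then $0\le U_h\le H_h$. Let $s_h(x,a)$ be the variance of $U_{h+1}(x')$. Jensen's inequality, and $e^z\le1+z+z^2$ for $|z|\le1$, give

$$\rho_h^-\le\mathbb P_hU_{h+1},\qquad\rho_h^+-\rho_h^-\le2\lambda s_h.\tag{9}$$

Let $Y\in[0,H]$ be the return of an optimal policy from $x$. Backward induction and Hoeffding's lemma give

$$U_1(x)\ge-\lambda^{-1}\log\mathbb Ee^{-\lambda Y}\ge V_1^\star(x)-\lambda H^2/8 .$$

Define $g_h^k=U_h(x_h^k)-(r_h+\rho_h^-)(x_h^k,a_h^k)\in[0,H]$ and $G=\mathbb E\sum_{k,h}g_h^k$. Telescoping $U$ along each episode and using (9), we obtain

$$\mathrm{Regret}(K)\le G+\lambda H^2K/8.\tag{10}$$

**Step 2: concentration.** For each $(x,a,h)$, draw its successive next states $x'_1,x'_2,\dots$ independently in advance. Fix $t$, and put $p_i=t\theta_t^i/(2H)\in[0,1]$. By concavity of $z\mapsto z^{p_i}$,

$$\mathbb E\exp\big(\pm\lambda p_i(U_{h+1}(x_i')-\rho_h^\pm)\big)\le1.$$

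Apply Markov's inequality to the product and take a union bound. Outside an event of probability $2HSAKe^{-\iota}\le1/(H^2K)$,

$$\rho_h^--\frac Bt\le\sum_{i=1}^t\theta_t^iU_{h+1}(x_i')\le\rho_h^++\frac Bt\tag{11}$$

for all $(x,a,h)$ and $1\le t\le K$.

**Step 3: the error recursion.** Assume (11), and let a superscript $k$ denote estimates at the start of episode $k$. If $(x,a,h)$ was visited in episodes $k_1<\dots<k_t<k$, with $t\ge1$, then

$$Q_h^k(x,a)=r_h(x,a)+\sum_{i=1}^t\theta_t^i\big(V_{h+1}^{k_i}(x_i')+B/i\big).$$

Unvisited pairs have estimate $H$. By (8), (11) and backward induction, $V_h^k\ge U_h$ for all $h,k$.

Put $D_h^k=(V_h^k-U_h)(x_h^k)\ge0$ and $s_h^k=s_h(x_h^k,a_h^k)$. If the pair $(x_h^k,a_h^k)$ has $t\ge1$ earlier visits, greediness and (8), (9), (11) give

$$D_h^k+g_h^k\le\sum_{i=1}^t\theta_t^iD_{h+1}^{k_i}+2\lambda s_h^k+\frac{3B}t .$$

If $t=0$, the left side is at most $H$. Sum over $k$, using (7) and $\sum_{t\le K}1/t\le\iota$:

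$$\sum_k(D_h^k+g_h^k)\le\Big(1+\frac1H\Big)\sum_kD_{h+1}^k+2\lambda\sum_ks_h^k+SA(H+3B\iota).$$

Multiply by $(1+1/H)^{h-1}$ and sum over $h$. Taking expectations, with the failure event contributing at most $1$, gives

$$G\le2e\lambda\,\mathbb E\sum_{k,h}s_h^k+eHSA(H+3B\iota)+1.\tag{12}$$

**Step 4: total variance.** Along the trajectory, (9) gives $U_h\le\mathbb P_hU_{h+1}+1+g_h^k$. Since $U_{H+1}=0$,

$$\mathbb E\sum_{k,h}s_h^k\le\mathbb E\sum_{k,h}\Big(U_h(x_h^k)^2-\big[\mathbb P_hU_{h+1}\big](x_h^k,a_h^k)^2\Big)\le2H^2K+2HG.$$

Substitute this into (12) and use $4e\lambda H\le1/2$. Since $K\ge SA$ in the present case,

$$G\le2e\big(4\lambda H^2K+H^2SA+3HSAB\iota\big)+2\le(22e+2)\,\iota H^2\sqrt{SAK}.$$

Together with (10), this proves the theorem. ∎

## E Proof of Theorem 5.1

Put

$$p=\frac1{4H},\qquad n=\lfloor K/S\rfloor,\qquad\Delta=\frac{H^2}{240}\sqrt{\frac{SA}K}.$$

The hypotheses give $2\Delta\le1$. With $\tau\ge K/(6HA)$, they also give $HL/\sqrt\tau\le\Delta$.

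### E.1 The Instance

Train a $0$-line and a $1/2$-line, and add an untrained $1$-line. Add $\lceil S/2\rceil$ *lanes*. A lane is a $1/2$-line from step 2, modified at the steps in $\mathcal H$. At those steps, every action moves to the $0$-line with probability $p$, moves to the $1$-line with probability $p$, and otherwise stays in the lane. The true value of a lane at step $h$ is still $H_h/2$.

After training, start $\lfloor K/5\rfloor$ episodes at one new initial state. Its actions $1,\dots,A-1$ give reward $0$ and enter a uniformly random lane. Action $A$ gives reward $\Delta$ and enters the $1/2$-line. The instance fits within $S$ states per step and $K$ episodes.

Estimates on lines are never below the true values, because the weights sum to one and the bonuses are nonnegative. Under (2), all estimates are nonincreasing. The argument of Lemma B.1(c), with $\beta\le L/\sqrt\tau$ at count $\tau$, shows that a trained $r$-line satisfies

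$$V_h\le rH_h+H_hL/\sqrt\tau.\tag{13}$$

### E.2 Bounds on the Lane Estimates

For each lane action at a step in $\mathcal H$, draw its outcomes $\xi_i\in\{-1,0,1\}$ in advance. The three values mean the $0$-line, the lane and the $1$-line, respectively. Bernstein's inequality, Chernoff bounds and a union bound show that the following hold with probability at least $1-5HSAKe^{-\iota}$, for all these actions and all $t\le K$, where $w=w_{h,t}$:

1. $|\langle w,\xi\rangle|\le2\sqrt{p\iota}\,\|w\|_2+\iota\|w\|_\infty$.
2. $\sum_iw_i|\xi_i|\le4p+\iota\|w\|_\infty$.
3. If $t\ge8\iota/p$, each of $-1$ and $+1$ occurs at least $pt/2$ times among $\xi_1,\dots,\xi_t$.

Also draw a lane in advance for each of the $\lfloor K/5\rfloor$ episodes. A given lane is drawn at most $0.4K/S$ times in expectation, and more than $n$ times with probability at most $e^{-0.3K/S}\le e^{-\iota}$. Hence, with probability at least $1/2$, properties 1–3 hold and every lane is entered at most $n$ times. Fix such a run.

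Consider an update that strictly lowers a lane estimate at a step in $\mathcal H$. Targets are nonnegative, so this update has $\beta<H$. Put

$$z_1=\sqrt{p\iota}\,H\|w\|_2,\qquad z_2=\iota H\|w\|_\infty.$$

We claim that $\beta\ge2(z_1+z_2)$.

- If $t<8\iota/p$, then $\|w\|_2\le\sqrt t\,\|w\|_\infty$ gives $z_1\le\sqrt8\,z_2$. The claim follows from $\beta\ge12z_2$.
- Otherwise, property 3 gives two groups of targets, each forming a fraction at least $p/2$. By (13), they are separated by at least $H_{h+1}-\Delta\ge H/3$. Thus $W\ge pH^2/36$, and (3) gives the claim.

Let $e_h(k)$ be the estimate minus the true value at step $h$ of a lane, after $k$ entries into that lane. The true value of the next state is $H_{h+1}(1+\xi_i)/2$. By property 1, the weighted sampling error is at most $z_1+z_2$ in absolute value. Backward induction therefore gives $e_h(k)\ge0$.

More precisely, fix any action at a step $h\in\mathcal H$. If its estimate is still $H$, then $e_h(k)\ge H/2$. Otherwise, the weights of its last strictly lowering update satisfy

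$$e_h(k)\ge z_1+z_2+\sum_{i:\,\xi_i=0}w_i\,e_{h+1}(j_i-1),\tag{14}$$

where $j_i$ is the entry in which the action was taken for the $i$-th time.

We now show that $e_2(k)\ge2\Delta$ throughout the run. We may assume $e_2(k)\le1$. Run a backward walk from $(2,k)$, choosing a light action at each position. If its estimate is $H$, the walk collects $H/2$, takes $w=0$ and stops. Otherwise it collects $z_1+z_2$ and moves according to the sum in (14), with $w$ padded by zeros.

The expected total collected is at most $e_2(k)$. By property 2, the stopping probability at any position is at most $4p$ plus $2/H$ times the amount collected there. The total stopping probability is thus at most $4pm+2/H\le9/16$. Lemma B.3 applies and gives

$$e_2(k)\ge\sqrt p\,H\,\Gamma\ge\frac{H^2}{120}\sqrt{\frac An}\ge2\Delta.$$

### E.3 Completing the Proof

At the initial state, the estimates of actions $1,\dots,A-1$ always remain at least $(H-1)/2+2\Delta$. By (3) and (13), once action $A$ has been taken $\tau$ times its estimate is at most

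$$\Delta+\frac{H-1}2+\frac{HL}{\sqrt\tau}\le\frac{H-1}2+2\Delta .$$

It is then never selected again. Hence, with probability at least $1/2$, actions with gap $\Delta$ are taken at least $\lfloor K/5\rfloor-\tau\ge K/6$ times. It follows that

$$\mathrm{Regret}(K)\ge\frac{K\Delta}{12}\ge\frac{H^2\sqrt{SAK}}{3000}.\qquad∎$$
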